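# Expected Loss of an I.I.D. Product: The Sharp Hellinger Bound for Every Strike and Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Option prices and Bayes errors are both determined by the expected loss of a product of independent nonnegative factors. The standard semiparametric bounds treat this product as a single variable. We find the exact bound for $N$ i.i.d. factors when the mean and the expected square root of a factor are known. Equivalently, two hypotheses are known only through their Hellinger distance. For every $N$ and every strike (every prior), a two-point distribution is extreme. This gives the sharp form of Le Cam's inequality for i.i.d. samples. It also gives the best repeated measurement for distinguishing two pure quantum states from $N$ copies. For strikes up to the mean, we deduce the sharp bound under every power divergence of order at least $1/2$. An example with known variance shows that this restriction on the strike cannot simply be dropped. The proof combines Korkine's identity with a new rearrangement inequality for moment generating functions.

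## 1. Introduction

Bounds on an expected loss that use only a few moments have developed in parallel in operations research and in statistics. For a single variable with known mean and variance, Scarf (1958) bounded the expected shortage of an inventory and Lo (1987) bounded the price of an option (see also Bertsimas and Popescu, 2002). McCloud (2017) gave an option bound in terms of the expected square root of the price. In statistics, the same inequality bounds the error of a test in terms of the Hellinger distance (Kailath, 1967; Le Cam, 1973).

In applications, the variable is usually a sum or a product of independent terms. The classical bounds use independence only to compute the moments of the aggregate. Li and Prokhorov (2024) asked what is gained by using it fully. For sums, they proposed that a skewed two-point distribution is extreme, and they suggested Korkine's identity as a way to isolate one term at a time.

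This paper answers their question for products, which arise in the binomial model of Cox et al. (1979) and as likelihood ratios. In the language of testing, our main result (Theorem 1) is the following. Suppose two distributions have Hellinger affinity $\cos\theta$ and prior probabilities $\kappa\ge 1/2$ and $1-\kappa$. Then every test based on $N$ i.i.d. observations errs with probability at least

$$
\min_{0\le x\le \pi/2-\theta}\Big\{\kappa\,(1-\cos^{2N}x)+(1-\kappa)\cos^{2N}(x+\theta)\Big\}. \tag{1.1}
$$

For every $N$, $\theta$ and $\kappa$, this value is attained by a pair of two-point distributions and a unanimity rule.

To our knowledge, the exact value was known only for $N=1$, where comparisons between divergences are well understood (Harremoës and Vajda, 2011). For general $N$, Pensia et al. (2024) and Avital et al. (2026) determine sample sizes and total variation distances up to constant factors.

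The same extremal problem occurs in quantum state discrimination. Acín et al. (2005) analyzed the rule $x=0$ in (1.1) and showed that it has the best exponential rate. Higgins et al. (2011) optimized numerically over projective measurements. Theorem 1 gives the optimum over all repeated measurements, for every number of copies.

When the two distributions are infinitesimally close, the problem becomes additive. It is then dual to maximizing the sum of squared degrees of a dense hypergraph. Ahlswede and Katona (1978) solved that problem for graphs, and Lebedev (2026) solved it in every fixed rank using numerical certificates. Integrating this local bound does not give (1.1) in general, because the locally extreme rule changes when the acceptance probability passes $1/2$.

The main difficulty is that, with equal priors, two mirror-image distributions are both extreme. We handle this in two steps. First, we apply Korkine's identity along the exponential family joining the hypotheses. At a maximizer, this reduces the $N$-dimensional problem to a one-dimensional integral. Second, we prove a rearrangement inequality that compares this integral with that of a two-point distribution, one level set at a time.

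The Hellinger bound also controls other moments. Theorem 2 transfers it to a class of divergences that includes relative entropy and the variance, for strikes up to the mean. All our results concern identically distributed factors.

Section 2 collects the benchmarks, and Section 3 derives the optimality conditions. Section 4 proves the bounds, Section 5 applies them, and Section 6 concludes. The Supplement proves the rearrangement inequality.

## 2. Benchmark Results

### 2.1. Products, Tests, and Divergences

Fix $N\ge1$. For probability measures $P,Q$ on a common space and $K>0$, define

$$
Z_K(P,Q)=\sup_A\{P^N(A)-KQ^N(A)\}.
$$

This quantity has three interpretations.

- If $X_1,\dots,X_N\ge0$ are i.i.d. with mean one and law $Q$, and $dP=x\,dQ$, then $Z_K=\mathbb E(X_1\cdots X_N-K)^+$.
- $Z_1$ is the total variation distance between $P^N$ and $Q^N$.
- If $P$ has prior probability $\kappa$ and $K=(1-\kappa)/\kappa$, the Bayes error is $\kappa(1-Z_K)$.

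Taking complements gives

$$
Z_K(P,Q)=1-K+K\,Z_{1/K}(Q,P). \tag{2.1}
$$

Let $\phi\in C^2(0,\infty)$ be convex, with $\phi(1)=\phi'(1)=0$. If $P,Q$ have densities $f,g$, put $D_\phi(P,Q)=\int g\,\phi(f/g)$, using limits where a density vanishes. In the first interpretation, $D_\phi=\mathbb E\phi(X_1)$.

The *power divergence of order $\lambda$* has $\phi''(r)$ proportional to $r^{\lambda-2}$. Order $2$ gives the variance, and order $1$ gives relative entropy. Order $1/2$ corresponds to $\phi_0(r)=(\sqrt r-1)^2$, for which $D_{\phi_0}=2-2\rho$. Here $\rho=\int\sqrt{fg}$ is the *affinity*.

Write $d_\phi(p,q)$ for the divergence between $(p,1-p)$ and $(q,1-q)$, and define

$$
U_\phi(D)=\max\{p^N-Kq^N:\ 0\le p,q\le1,\ d_\phi(p,q)\le D\}. \tag{2.2}
$$

This is the best value obtainable from a two-point pair when $A$ is the event that all $N$ observations take the first value.

To prove an inequality $Z_K\le U_\phi(D_\phi)$, it suffices to consider finite spaces. Indeed, any event can be approximated under $P^N+Q^N$ by a finite union of rectangles. Such a union depends only on a finite partition, and passing to a partition does not increase $D_\phi$.

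### 2.2. Simple Aggregate Results

**Lemma 1 (Aggregate Bound).** *It holds that $Z_K\le\frac12\big(1-K+\sqrt{(1+K)^2-4K\rho^{2N}}\big)$.*

*Proof.* Let $f,g$ be densities of $P^N,Q^N$. Then $2Z_K=1-K+\int|f-Kg|$. Write $f-Kg=(\sqrt f-\sqrt{Kg})(\sqrt f+\sqrt{Kg})$, apply the Cauchy–Schwarz inequality, and use $\int\sqrt{fg}=\rho^N$. ∎

For $K=1$, this is Le Cam's inequality $Z_1\le\sqrt{1-\rho^{2N}}$.

### 2.3. Independence in the Additive Model

We do not rely on the bounds stated by Li and Prokhorov (2024). Their Proposition 1 asserts that a sum of $N$ standardized i.i.d. variables is at most $-t$ with probability at most $(1+t^2/N^2)^{-N}$.

This fails for $N\ge2$. Take a standardized two-point variable whose low value has a small probability $\beta$. One low value already gives a sum at most $-t$, where $t\sim\beta^{-1/2}$. The probability is therefore at least $\beta\sim t^{-2}$.

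Their supplementary proof of the expected loss bound uses this proposition. The expected loss bound itself is correct, as Corollary 4 confirms.

## 3. Optimality Conditions

Put $w_\phi(r)=r^{3/2}\phi''(r)$, so that $w_{\phi_0}=1/2$. We call $\phi$ *regular* if $w_\phi$ lies between two positive constants. Define

$$
\chi(r)=r\phi'(r)-\phi(r),\qquad B(r)=\chi(r)-\phi'(r).
$$

The partial derivatives of $q\phi(p/q)$ are $\phi'(p/q)$ and $-\chi(p/q)$. Since $B'(r)=(r-1)\phi''(r)$, the function $B$ is strictly decreasing on $(0,1]$ when $\phi$ is regular.

For regular $\phi$ and a finite space, $D_\phi$ is continuous and vanishes only when $P=Q$. It takes its largest value $\bar D=d_\phi(1,0)<\infty$ exactly when $P$ and $Q$ are singular. Moreover, $\phi'(0+)=-\infty$ and $\chi(\infty)=\infty$, which gives the following property.

> **(S)** Suppose a point is null under exactly one of the two measures. Moving mass $\varepsilon$ of that measure to the point lowers $D_\phi$ by an amount whose ratio to $\varepsilon$ tends to infinity as $\varepsilon\downarrow0$.

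### 3.1. Two-Point Distributions

We describe a pair $0<q<p<1$ by its likelihood ratios $r_0=(1-p)/(1-q)\in(0,1)$ and $r_1=p/q\in(1,\infty)$. This correspondence is a smooth bijection. Let

$$
\bar r(r_0,r_1)=\frac{\chi(r_1)-\chi(r_0)}{\phi'(r_1)-\phi'(r_0)}=\frac{\int_{r_0}^{r_1}r\phi''(r)\,dr}{\int_{r_0}^{r_1}\phi''(r)\,dr}.
$$

For $\phi_0$, this equals $\sqrt{r_0r_1}$.

**Lemma 2 (Optimal Two-Point Pair).** *Let $\phi$ be regular, $0<K\le1$ and $0<D<\bar D$.*

*(a) The maximizer in (2.2) is unique. It is the only pair $0<q<p<1$ satisfying*

$$
r_1^{N-1}\,\bar r(r_0,r_1)=K,\qquad d_\phi(p,q)=D. \tag{3.1}
$$

*(b) If $\phi$ is replaced by $(1-t)\phi_0+t\phi$ with $0\le t\le1$, the maximizer is a $C^1$ function of $(t,D)$.*

*(c) We have $U_\phi'(D)>0$ and $NU_\phi(D)/U_\phi'(D)=D+B(r_0)$.*

*Proof.* Taking $p=1$ and $q$ close to $1$ gives $U_\phi(D)>1-K$. Hence a maximizer has $p>q$. The constraint binds, since otherwise we could raise $p$ or lower $q$.

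If $p=1$, then $q>0$. By (S), lowering $p$ slightly allows a much larger decrease in $q$, which improves the objective. The case $q=0$ is excluded in the same way. Thus the maximizer is interior, and for some $a>0$,

$$
p^{N-1}=a\big(\phi'(r_1)-\phi'(r_0)\big),\qquad Kq^{N-1}=a\big(\chi(r_1)-\chi(r_0)\big). \tag{3.2}
$$

Dividing these equations gives (3.1).

Both partial derivatives of $r_1^{N-1}\bar r$ are positive. The divergence $d_\phi$ is the height at $1$ of the chord of $\phi$ over $[r_0,r_1]$, so $\partial d_\phi/\partial r_0<0<\partial d_\phi/\partial r_1$. These signs show that (3.1) has at most one solution and that its Jacobian is nonsingular. This proves (a) and, by the implicit function theorem, (b).

By (3.2), $U_\phi'(D)=Na$ and $U_\phi(D)=a(p\,\partial_pd_\phi+q\,\partial_qd_\phi)$. Finally, $\phi=r\phi'-\chi$ gives $p\,\partial_pd_\phi+q\,\partial_qd_\phi=D+B(r_0)$. ∎

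### 3.2. General Distributions

Independence makes the objective nonlinear in the distributions. Nevertheless, the first-order conditions determine how the conditional probability of the optimal event depends on one observation.

**Lemma 3 (First-Order Conditions).** *Let $\phi$ be regular, $0<K\le1$, and let $G$ be a positive function on $[0,\bar D]$. Suppose $(P,Q)$ maximizes $Z_K/G(D_\phi)$ over all pairs on a given finite set. Write $Z$ and $D$ for its values. Assume that $0<D<\bar D$ and that $G$ is $C^1$ near $D$ with $G'(D)>0$.*

*After deleting the points that are null under both measures, we have $P(i),Q(i)>0$ for all $i$. Put*

$$
r_i=\frac{P(i)}{Q(i)},\qquad a=\frac{Z\,G'(D)}{N\,G(D)}>0,\qquad A_i=\{(i_2,\dots,i_N):r_ir_{i_2}\cdots r_{i_N}>K\}.
$$

*Then there are constants $c_1,c_2$ such that, for all $i$,*

$$
P^{N-1}(A_i)=c_1+a\phi'(r_i),\qquad KQ^{N-1}(A_i)=c_2+a\chi(r_i), \tag{3.3}
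$$

$$
D+B(r_i)\le Z/a. \tag{3.4}
$$

*Proof.* We have $Z>0$ because $P\ne Q$ and $K\le1$. Moving mass $\varepsilon$ changes $Z_K$ by $O(\varepsilon)$. Hence (S) excludes a point that is null under exactly one measure.

Let $A=\{r_{i_1}\cdots r_{i_N}>K\}$. With $A$ held fixed, $(P,Q)$ also maximizes $(P^N(A)-KQ^N(A))/G(D_\phi)$. Differentiating within the two simplices gives (3.3).

Average the first equation of (3.3) under $P$ and the second under $Q$. Subtracting gives $Z=c_1-c_2+aD$. Therefore

$$
P^{N-1}(A_i)-KQ^{N-1}(A_i)=Z-a\big(D+B(r_i)\big).
$$

The set $A_i$ is an upper level set of the likelihood ratio, so $P^{N-1}(A_i)\ge Q^{N-1}(A_i)$. Since $K\le1$, the left side is nonnegative. ∎

## 4. Expected Loss

### 4.1. Korkine's Identity

Let $P\ne Q$ be strictly positive on a finite set, and put

$$
y_i=\tfrac12\log r_i,\qquad M_i=\sqrt{P(i)Q(i)},\qquad m(u)=\sum_iM_ie^{uy_i}.
$$

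The function $m$ is strictly convex, with $m(\pm1)=1$ and $m(0)=\rho$. For real $\nu>0$, define

$$
J(u)=\sum_{y_i>y_j}2M_iM_j(y_i-y_j)\sinh\frac{y_i-y_j}{2}\;e^{u(y_i+y_j)/2},\qquad
I_\nu=\nu\int_{-1}^1\frac{J(u)}{m(u)^{\nu+1}}\,du .
$$

Since $m\le1$ on $[-1,1]$, the integral $I_\nu$ is strictly increasing in $\nu$.

**Lemma 4 (One-Dimensional Reduction).** *In Lemma 3, take $\phi=\phi_0$ and $K=1$. Then $Z/a\le I_N$.*

*Proof.* The distributions $T_u(i)=M_ie^{uy_i}/m(u)$ satisfy $T_{-1}=Q$ and $T_1=P$. Put $F(u)=T_u^N(A)$, so that $Z=F(1)-F(-1)$.

The derivative $F'(u)$ is $N$ times the covariance of $y_i$ and $T_u^{N-1}(A_i)$ under $T_u$. Korkine's identity writes a covariance as a sum over pairs, and gives

$$
F'(u)=N\sum_{y_i>y_j}T_u(i)T_u(j)(y_i-y_j)\,T_u^{N-1}(A_i\setminus A_j).
$$

This is a form of the pivotal formula of Russo (1981).

Let $E=A_i\setminus A_j$. We have $\phi_0'(r_i)=1-e^{-y_i}$ and $\chi(r_i)=e^{y_i}-1$. Hence (3.3) gives

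$$
P^{N-1}(E)=a(e^{-y_j}-e^{-y_i}),\qquad Q^{N-1}(E)=a(e^{y_i}-e^{y_j}).
$$

For $|u|\le1$, Hölder's inequality yields

$$
m(u)^{N-1}T_u^{N-1}(E)\le P^{N-1}(E)^{\frac{1+u}2}Q^{N-1}(E)^{\frac{1-u}2}
=2a\sinh\frac{y_i-y_j}2\;e^{-u(y_i+y_j)/2}.
$$

Thus $F'(u)\le NaJ(u)/m(u)^{N+1}$. Integrating over $[-1,1]$ completes the proof. ∎

### 4.2. Extreme Distribution

Suppose $|y_i|\le Y$ for all $i$. Then $1=\sum_iM_i\cosh y_i\le\rho\cosh Y$. Hence there is a unique $b\in(0,Y]$ with

$$
\tanh\frac Y2\,\tanh\frac b2=\frac{1-\rho}{1+\rho}. \tag{4.1}
$$

Let $R=Y+b$. Consider the two-point pair whose $y$-values are $-b$ and $Y$, with weights

$$
M_-=\frac{\sinh Y}{\sinh R},\qquad M_+=\frac{\sinh b}{\sinh R}.
$$

Equation (4.1) says that this pair has affinity $\rho$. We denote its quantities by $m^\circ$, $J^\circ$ and $I^\circ_\nu(Y)$.

**Lemma 5 (Rearrangement).** *If $|y_i|\le Y$ for all $i$, then $I_\nu\le I_\nu^\circ(Y)$ for every $\nu>0$.*

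The proof is in the Supplement. For one particular exponent, the two-point integral has a closed form.

**Lemma 6 (Two-Point Integral).** *For fixed $\rho$, the function $\nu(Y)=(Y+b)/(2b)$ is strictly increasing, and*

$$
I^\circ_{\nu(Y)}(Y)=2(\cosh Y-\rho).
$$

*Proof.* By (4.1), $b$ decreases as $Y$ increases, which gives the first claim.

Put $h(u)=M_-e^{-bu}/m^\circ(u)$, so that $h'=-Rh(1-h)$. For $\nu=\nu(Y)$, we have $Y-\nu b=(Y-b)/2$. Therefore

$$
\nu J^\circ(m^\circ)^{-\nu-1}=-2\sinh(R/2)\,M_-^{1-\nu}\,(h^\nu)'.
$$

Since $h(\mp1)=M_-e^{\pm b}$, the integral equals $4M_-\sinh^2(R/2)=2M_-(\cosh R-1)$. Finally, $m^\circ(\pm1)=1$ gives $M_-\cosh R+M_+=\cosh Y$, and $M_-+M_+=\rho$. ∎

### 4.3. Optimal Bound

For $0<K\le1$ and $0\le\theta\le\pi/2$, put

$$
V_K(\theta)=\max_{0\le x\le\pi/2-\theta}\big\{\cos^{2N}x-K\cos^{2N}(x+\theta)\big\}.
$$

The pair $p=\cos^2x$, $q=\cos^2x'$ has affinity $\cos(x-x')$. Hence $V_K(\theta)=U_{\phi_0}(2-2\cos\theta)$.

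**Theorem 1 (Sharp Hellinger Bound).** *Let $N\ge1$, and let $P,Q$ be any probability measures with affinity at least $\cos\theta$. Then*

$$
Z_K(P,Q)\le
\begin{cases}
V_K(\theta), & 0<K\le1,\\
1-K+K\,V_{1/K}(\theta), & K\ge1.
\end{cases}
$$

*For every $N$, $K$ and $\theta$, equality is attained by a two-point pair with affinity $\cos\theta$.*

*Proof.* By (2.1), we may assume $K\le1$. It suffices to prove the inequality on a fixed finite set, and attainment then follows from the definition of $V_K$. Write $U=U_{\phi_0}$.

*Step 1: $K=1$.* Suppose the inequality fails. For small $\varepsilon>0$, the continuous function $Z_1/(U(D_{\phi_0})+\varepsilon)$ then has a maximum greater than one. At a maximizer, $0<D<2$. Lemma 3 therefore applies with $G=U+\varepsilon$.

For the optimal two-point pair at this $D$, equation (3.1) reads $r_0=r_1^{-(2N-1)}$. Put $Y_*=-\frac12\log r_0$. Interchanging the two measures of that pair gives the pair of Section 4.2 with $Y=Y_*$ and $\nu(Y_*)=N$.

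For $\phi_0$, we have $D+B(e^{2y})=2(\cosh y-\rho)$. Lemma 2(c) now gives

$$
\frac Za=\frac{N(U(D)+\varepsilon)}{U'(D)}>2(\cosh Y_*-\rho). \tag{4.2}
$$

Next, let $Y=\max_i|y_i|$. By Lemma 6, (3.4), Lemma 4 and Lemma 5,

$$
I^\circ_{\nu(Y)}(Y)=2(\cosh Y-\rho)\le Z/a\le I_N\le I_N^\circ(Y).
$$

Hence $\nu(Y)\le N$, so $Y\le Y_*$. We may thus apply Lemma 5 again with $Y_*$:

$$
Z/a\le I_N\le I^\circ_N(Y_*)=2(\cosh Y_*-\rho).
$$

This contradicts (4.2).

*Step 2: $K<1$.* We may assume $0<\rho<1$. Let $(p,q)$ be the optimal two-point pair with the same affinity $\rho$ as $(P,Q)$. Put $\tau=K^{1/N}$. Since $K=r_1^{N-1}\sqrt{r_0r_1}>r_0$, we have $r_0<\tau<1$. Define

$$
s=\frac{\tau-r_0}{\tau(1-r_0)}\in(0,1),\qquad t=\tau s .
$$

Then $(1-s)/(1-t)=r_0/\tau$.

Add one new point to the space, and put $\tilde P=(sP,1-s)$ and $\tilde Q=(tQ,1-t)$. Their affinity is

$$
\tilde\rho=\sqrt{st}\,\rho+\sqrt{(1-s)(1-t)}.
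$$

The same operation applied to $(p,q)$ produces the likelihood ratios $r_1/\tau$, $r_0/\tau$ and $r_0/\tau$. Merging the last two points gives the two-point pair $(sp,tq)$, still with affinity $\tilde\rho$. Its ratios satisfy (3.1) with strike $K/\tau^N=1$. By Lemma 2(a), it is the optimal pair for strike one.

For any event $A$ of the original product space, Step 1 now gives

$$
s^N\big(P^N(A)-KQ^N(A)\big)=\tilde P^N(A)-\tilde Q^N(A)\le(sp)^N-(tq)^N=s^N(p^N-Kq^N).
$$

Dividing by $s^N$ completes the proof. ∎

### 4.4. Extensions

We now deform $\phi_0$ into another function $\phi$. Inequality (3.4) prevents a violation of the bound from appearing along the way.

**Theorem 2 (Other Moments).** *Suppose $w_\phi(r)=r^{3/2}\phi''(r)$ is nondecreasing. For every $N\ge1$, every $0<K\le1$ and all $P,Q$,*

$$
Z_K(P,Q)\le U_\phi\big(D_\phi(P,Q)\big).
$$

*Hence $U_\phi(D)$ is the maximum of $Z_K$ subject to $D_\phi\le D$.*

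*Proof.* We work on a fixed finite set. Both sides are continuous in $K$, so we may assume $K<1$.

*Step 1: choice of a maximizer.* Assume first that $\phi$ is regular. Put $\phi_t=(1-t)\phi_0+t\phi$, and write $D_t,d_t,U_t,B_t$ accordingly. If the claim fails, then for small $\varepsilon>0$ the function

$$
\Phi(t,P,Q)=e^{-\varepsilon t}\,\frac{Z_K(P,Q)}{U_t(D_t(P,Q))},\qquad 0\le t\le1,
$$

exceeds one somewhere.

The denominator is lower semicontinuous. It is continuous in the range of Lemma 2, and it takes its least value $1-K$ when $P=Q$. Near a singular pair, any given nonsingular $(p,q)$ is feasible in (2.2), so it tends to one there.

Hence $\Phi$ has a maximizer $(t,P,Q)$. Theorem 1 gives $t>0$. Since $\Phi>1$, the measures are neither equal nor singular.

*Step 2: comparison of divergences.* Let $(p,q)$ be the optimal two-point pair for $\phi_t$ at $D=D_t(P,Q)$, and denote its likelihood ratios by $r_-<r_+$. Lemma 3 with $G=U_t$ and Lemma 2(c) give $B_t(r_i)\le B_t(r_-)$. Thus $r_i\ge r_-$ for every $i$.

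We use a single-crossing argument in the manner of Karlin and Novikoff (1963). Put

$$
C(z)=\sum_iQ(i)(r_i-z)^+-q(r_+-z)^+-(1-q)(r_--z)^+ .
$$

This function vanishes on $[0,r_-]$, is convex on $[r_-,r_+]$, and is nonnegative beyond $r_+$. Hence there is $z_0>0$ such that $C\le0$ before $z_0$ and $C\ge0$ after it.

Taylor's formula gives

$$
D_s(P,Q)-d_s(p,q)=\int_0^\infty\phi_s''(z)\,C(z)\,dz .
$$

This integral vanishes at $s=t$. For $s<t$, the ratio $\phi_s''/\phi_t''$ is nonincreasing, so the integral is at most $(\phi_s''/\phi_t'')(z_0)\int\phi_t''C=0$. Consequently,

$$
U_s(D_s(P,Q))\le H(s):=U_s(d_s(p,q))\qquad(0\le s\le t),
$$

with equality at $s=t$.

*Step 3: contradiction.* Let $(p_s,q_s)$ attain $H(s)$. By Lemma 2(b), it is differentiable in $s$, and it equals $(p,q)$ at $s=t$.

Differentiate $d_s(p_s,q_s)=d_s(p,q)$ at $s=t$. The velocity of $(p_s,q_s)$ is then orthogonal to $\nabla d_t(p,q)$, and (3.2) gives $H'(t)=0$. For $s$ slightly below $t$, we obtain

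$$
\Phi(s,P,Q)\ge e^{-\varepsilon s}Z_K(P,Q)/H(s)>\Phi(t,P,Q),
$$

which is a contradiction.

*Step 4: general $\phi$.* Let $\phi^{(L)}$ have weight $\min(w_\phi,L)$. The function $\phi^{(L)}+\phi_0/L$ is regular. Hence there is a pair $(p_L,q_L)$ with

$$
p_L^N-Kq_L^N\ge Z_K(P,Q),\qquad d_{\phi^{(L)}}(p_L,q_L)\le D_\phi(P,Q)+2/L .
$$

Let $(p,q)$ be a limit point as $L\to\infty$. Each $d_{\phi^{(L)}}$ is continuous, and these functions increase to $d_\phi$. Therefore $d_\phi(p,q)\le D_\phi(P,Q)$, and the claim follows. ∎

Theorem 2 covers all power divergences of order $\lambda\ge1/2$. Interchanging $P$ and $Q$ replaces $\lambda$ by $1-\lambda$. By (2.1), we also obtain the sharp bound for $\lambda\le1/2$ and $K\ge1$. In particular, the case $K=1$ is settled for every real order.

### 4.5. Comparison with the Aggregate Bound

For $K=1$ and $0<\rho<1$, the relation $Y_*=(2N-1)b$ gives Theorem 1 in closed form:

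$$
\rho=\frac{\cosh((N-1)b)}{\cosh(Nb)},\qquad
\max Z_1=2\sinh(Nb)\left(\frac{\sinh((2N-1)b)}{\sinh(2Nb)}\right)^{N}.
$$

For example, take equal priors and $\rho^N=1/2$. Lemma 1 bounds the error below by about $0.067$ for every $N$. The exact minimum is about $0.084$ for $N=2$, and it tends to about $0.095$ as $N\to\infty$.

Now fix $0<\rho<1$ and $1/2\le\kappa<1$, and let $N\to\infty$. Comparison with $x=0$ shows that the minimizer in (1.1) satisfies $\sin^2x\le\rho^{2N}$. Hence $Nx\to0$, and (1.1) is asymptotic to $(1-\kappa)\rho^{2N}$. The bound from Lemma 1 is asymptotic to $\kappa(1-\kappa)\rho^{2N}$. With equal priors, aggregation therefore loses a factor of two.

## 5. Applications

### 5.1. Hypothesis Testing and Repeated Measurements

**Corollary 1 (Bayes Error).** *Let $1/2\le\kappa<1$. The least Bayes error from $N$ i.i.d. observations, over all pairs with affinity at least $\cos\theta$ and priors $\kappa$ and $1-\kappa$, equals (1.1).*

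*Proof.* Apply Theorem 1 with $K=(1-\kappa)/\kappa$. ∎

Thus the smallest sample size at which any such pair can be tested with error at most $\delta$ is the first $N$ for which (1.1) is at most $\delta$.

In the quantum problem, we receive $N$ copies of one of two pure states $\psi,\psi'$, with $|\langle\psi,\psi'\rangle|=\cos\theta$. We apply the same measurement to each copy and decide from the outcomes. The measurement may be any positive operator-valued measure.

**Corollary 2 (Best Repeated Measurement).** *If $\psi$ has prior probability $\kappa\in[1/2,1)$, the least error probability equals (1.1). It is attained by a two-outcome projective measurement followed by a unanimity rule.*

*Proof.* As in Section 2.1, we may assume finitely many outcomes, with operators $E_i$. The Cauchy–Schwarz inequality gives

$$
\cos\theta\le\sum_i|\langle\psi,E_i\psi'\rangle|\le\sum_i\sqrt{P(i)Q(i)} .
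$$

Corollary 1 now gives the lower bound.

For attainment, choose the phases so that $\langle\psi,\psi'\rangle\ge0$. Project onto a unit vector in the real plane of the two states, at angle $x$ from $\psi$ and $x+\theta$ from $\psi'$. Decide for $\psi$ exactly when all $N$ projections succeed. ∎

For $0<\theta<\pi/2$, Lemma 2(a) shows that the optimal $x$ is strictly positive. The rule $x=0$ of Acín et al. (2005) is therefore never exactly optimal. By Section 4.5, however, the ratio of its error to the optimum tends to one.

### 5.2. Option Pricing

Let $X_1,\dots,X_N\ge0$ be i.i.d. gross returns under the pricing measure, normalized so that the forward price is one. If $\mathbb E\sqrt{X_1}=\cos\theta$ with $0<\theta<\pi/2$, Theorem 1 gives the largest call price at every strike. By Lemma 2(a), a binomial model with two positive returns attains it. With known variance, we obtain an i.i.d. version of Lo's bound.

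**Corollary 3 (Known Variance).** *If $\operatorname{Var}X_1\le\sigma^2$ and $0<K\le1$, then*

$$
\mathbb E(X_1\cdots X_N-K)^+\le\max_{0\le q\le1/(1+\sigma^2)}\Big\{\big(q+\sigma\sqrt{q(1-q)}\big)^N-Kq^N\Big\},
$$

*and a binomial model attains the bound.*

*Proof.* Apply Theorem 2 with $\phi(r)=(r-1)^2$, for which $d_\phi(p,q)=(p-q)^2/(q(1-q))$. ∎

**Remark 1.** At high strikes, two-point distributions need not be extreme under a variance constraint. Let $N=2$, $\sigma^2=2$ and $K\to\infty$.

Consider a two-point law whose high value $r$ has probability $q$. Its price is zero unless $r>\sqrt K$, and then $qr^2\le2+o(1)$. We use $(z-K)^+\le z^2/(4K)$. If $r\le K$, the price is at most $q^2r^4/(4K)$. If $r>K$, it is at most $q^2r^2+2qr^2/(4K)$. Both are at most $(1+o(1))/K$.

Now take the law on $\{0,\,3/2,\,4K/3\}$ with mean one and variance two. Its positive values have probabilities asymptotic to $2/3$ and $27/(32K^2)$. Its price is at least $(9/8+o(1))/K$.

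### 5.3. Inventory Management

Small returns lead back to the additive model. The next bound is the one proposed by Li and Prokhorov (2024). It also follows from the theorem of Lebedev (2026) by the Cauchy–Schwarz inequality, so we claim only a new proof.

**Corollary 4 (Pooled Demand).** *Let $\xi$ be a sum of $N$ i.i.d. real variables with mean $\mu$ and variance $\sigma^2>0$. For an inventory level $c$, put $\Delta=|c-N\mu|$. Then*

$$
\mathbb E|\xi-c|\le2\max_{0\le\beta\le1}\Big\{\Delta\beta^N+N\sigma\beta^{N-1}\sqrt{\beta(1-\beta)}\Big\}-\Delta ,
$$

*and a two-point distribution attains the bound.*

*Proof.* By reflection, assume $c\le N\mu$. Then $\mathbb E|\xi-c|=2\mathbb E(\xi-c)^+-\Delta$. By conditioning on finite partitions, we may assume that the summands $W_n$ are bounded, with variance at most $\sigma^2$.

Apply Corollary 3 to $X_n=1+\varepsilon(W_n-\mu)$ and $K=1-\varepsilon\Delta$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ bounds $\mathbb E(\xi-c)^+$ by the displayed maximum.

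For attainment, give the high value the maximizing probability $\beta$, which lies in $(0,1)$. The event that all summands are high contributes exactly this maximum. ∎

## 6. Conclusion

We have determined the largest expected loss of an i.i.d. product under a Hellinger constraint, for every strike and every number of factors. The result gives the exact form of Le Cam's inequality for i.i.d. samples and the best repeated measurement of two pure states. It also yields sharp bounds for other moments on one side of the mean.

We leave three problems open. They are the Hellinger bound for factors with different distributions, the variance bound for strikes above the mean, and the version of Corollary 1 for the larger of the two error probabilities.

## Supplement: Proof of Lemma 5

Write $\rho=\cos\theta$, with $0<\theta<\pi/2$. Step 1 bounds the integral of $J/m$ over an interval by an angle. Step 2 shows that, on sublevel sets of $m$, this angle is largest for the two-point pair.

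**Step 1: arcs.** *For $-1\le u_1<u_2\le1$ and $\bar u=(u_1+u_2)/2$,*

$$
\int_{u_1}^{u_2}\frac{J(u)}{m(u)}\,du\le2\sin\theta\;\arccos\frac{m(\bar u)}{\sqrt{m(u_1)m(u_2)}}, \tag{A-1}
$$

*with equality for a two-point pair.*

Let $v_u$ be the vector with coordinates $\sqrt{M_i}\,e^{uy_i/2}$. Then $\langle v_u,v_{u'}\rangle=m((u+u')/2)$. In particular, $v_{-1}$ and $v_1$ are unit vectors at angle $\theta$. The arccosine in (A-1) is the angle between $v_{u_1}$ and $v_{u_2}$.

Let a hat denote orthogonal projection onto the plane of $v_{-1}$ and $v_1$. Orient the plane so that the signed area $v_{-1}\wedge v_1$ equals $\sin\theta$. Expanding the sums and pairing the terms $(i,j)$ and $(j,i)$ gives

$$
\tfrac12J(u)=\langle v_u,v_{-1}\rangle\langle v_u',v_1\rangle-\langle v_u,v_1\rangle\langle v_u',v_{-1}\rangle=\sin\theta\;(\hat v_u\wedge\hat v_u'). \tag{A-2}
$$

We have $J>0$ and $\langle\hat v_u,v_1\rangle>0$. Hence $\hat v_u$ turns strictly monotonically from $v_{-1}$ to $v_1$, through the angle $\theta$. For $u_1<u<u_2$, we can therefore write

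$$
\hat v_u=s\,\hat v_{u_1}+t\,\hat v_{u_2},
$$

where $s,t$ are smooth positive functions of $u$ with $st'-ts'>0$. Put $z_u=sv_{u_1}+tv_{u_2}$. We claim that

$$
|z_u|^2\le|v_u|^2=m(u). \tag{A-3}
$$

The vector $\zeta=v_u-z_u$ is orthogonal to $v_{\pm1}$. Its $i$th coordinate has the sign of $k(y_i)$, where

$$
k(y)=1-se^{(u_1-u)y/2}-te^{(u_2-u)y/2}.
$$

The function $k$ is strictly concave and tends to $-\infty$ in both directions. If $k\le0$ everywhere, then $\langle\zeta,v_1\rangle=0$ forces $\zeta=0$, and (A-3) holds. Otherwise, $k$ has two zeros and is positive exactly between them.

In the latter case, fix $\eta\in[-1,1]$. Choose $c_\pm$ so that

$$
e^{\eta y/2}-c_+e^{y/2}-c_-e^{-y/2}
$$vanishes at the same two points. After multiplication by $e^{y/2}$, this expression is a concave function of $e^y$. It is therefore nonnegative between the two zeros and nonpositive outside them. Consequently,

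$$
\langle\zeta,v_\eta\rangle=\langle\zeta,\;v_\eta-c_+v_1-c_-v_{-1}\rangle\ge0 .
$$

Taking $\eta=u_1$ and $\eta=u_2$ gives $\langle\zeta,z_u\rangle\ge0$, which proves (A-3).

Let $\gamma(u)$ be the angle from $v_{u_1}$ to $z_u$. It increases from zero to the angle between $v_{u_1}$ and $v_{u_2}$. Projection does not increase area, so

$$
\hat v_u\wedge\hat v_u'=\hat z_u\wedge\hat z_u'\le|z_u|^2\gamma'(u)\le m(u)\gamma'(u).
$$

Together with (A-2), this proves (A-1). For a two-point pair, the projection is the identity and equality holds throughout.

**Step 2: sublevel sets.** *Let $\min m<c\le1$, and write $\{m\le c\}=[u_1,u_2]$, with midpoint $\bar u$. Then $\{m^\circ\le c\}$ is a nondegenerate interval $[u_1^\circ,u_2^\circ]$, and its midpoint satisfies*

$$
m^\circ(\bar u^\circ)\le m(\bar u). \tag{A-4}
$$

Interchanging $P$ and $Q$ replaces $m(u)$ by $m(-u)$ and preserves $|y_i|\le Y$. Keeping $m^\circ$ fixed, we may thus assume $\bar u\ge0$.

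We compare the two functions in the manner of Bennett (1962). Put $\delta(u)=e^{bu}(m(u)-m^\circ(u))$, which vanishes at $-1$, $0$ and $1$. The function

$$
e^{-Ru}\delta''(u)=\sum_iM_i(y_i+b)^2e^{-u(Y-y_i)}-M_+R^2
$$

has a zero by Rolle's theorem, and it is either constant or strictly decreasing. If it is constant, then $\delta\equiv0$ and (A-4) is immediate.

Otherwise, $\delta'$ first increases strictly and then decreases strictly. Its only zeros are then some $\eta_1\in(-1,0)$ and $\eta_2\in(0,1)$. It follows that

$$
\delta\le0\ \text{ on }[-1,0],\qquad\delta\ge0\ \text{ on }[0,1],\qquad\frac{\delta(u)}{1-u}\ \text{ is nondecreasing on }[0,1). \tag{A-5}
$$

For the last statement, note that $\delta$ is nonnegative and increasing on $[0,\eta_2]$. On $[\eta_2,1]$, it is concave with $\delta(1)=0$.

By (A-5), $m^\circ(\bar u)\le m(\bar u)<c$ and $m^\circ(u_2)\le c$. Hence $[u_1^\circ,u_2^\circ]$ is nondegenerate and $u_2\le u_2^\circ$.

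If $h$ is the half-length of that interval, the equation $m^\circ(u_1^\circ)=m^\circ(u_2^\circ)$ reads

$$
M_+e^{Y\bar u^\circ}\sinh(Yh)=M_-e^{-b\bar u^\circ}\sinh(bh).
$$

Since $Y\ge b$, we have $Y/\sinh(Yh)\le b/\sinh(bh)$. Therefore $(m^\circ)'(\bar u^\circ)\le0$.

*Case 1: $\bar u\le\bar u^\circ$.* Convexity and (A-5) give $m^\circ(\bar u^\circ)\le m^\circ(\bar u)\le m(\bar u)$.

*Case 2: $s:=\bar u-\bar u^\circ>0$.* Since $u_2\le u_2^\circ$, we have $\ell:=u_1-u_1^\circ\ge2s$. Thus $m^\circ(u_1)<c=m(u_1)$, so $\delta(u_1)>0$. By (A-5), $u_1>0$. Since $1-\bar u\ge(1-u_1)/2$, (A-5) also gives $\delta(\bar u)\ge\delta(u_1)/2$.

Define

$$
L_u(x)=e^{bu}\big(m^\circ(u-x)-m^\circ(u)\big)=M_-(e^{bx}-1)-M_+e^{Ru}(1-e^{-Yx}).
$$

This function is convex in $x$, vanishes at $x=0$, and decreases in $u$ when $x>0$. Moreover, $L_{u_1}(\ell)=\delta(u_1)$. Hence

$$
e^{b\bar u}\big(m^\circ(\bar u^\circ)-m^\circ(\bar u)\big)=L_{\bar u}(s)\le L_{u_1}(s)\le\frac s\ell\,\delta(u_1)\le\delta(\bar u),
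$$

which is (A-4).

**Step 3: integration.** On $[-1,1]$, we have $m^{-\nu}=1+\int_0^1\nu c^{-\nu-1}\mathbf 1_{\{m\le c\}}\,dc$. Therefore

$$
\frac{I_\nu}\nu=\int_{-1}^1\frac Jm\,du+\int_0^1\nu c^{-\nu-1}\int_{\{m\le c\}}\frac Jm\,du\,dc .
$$

For $\min m<c\le1$, Steps 1 and 2 give

$$
\int_{\{m\le c\}}\frac Jm\,du\le2\sin\theta\,\arccos\frac{m(\bar u)}c\le2\sin\theta\,\arccos\frac{m^\circ(\bar u^\circ)}c=\int_{\{m^\circ\le c\}}\frac{J^\circ}{m^\circ}\,du .
$$

The case $c=1$ covers the first term, and the left side vanishes for $c\le\min m$. Hence $I_\nu\le I_\nu^\circ(Y)$. ∎
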